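# HOW FAR THE EVERY-OTHER-STEP BOUND FOR THE LANCZOS METHOD EXTENDS: TWO REAL POLES, BUT NOT THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric indefinite linear system, one of any two consecutive Lanczos steps is nearly optimal. We determine what remains of this fact for $f(A)b$, where $A$ is a symmetric matrix or a bounded self-adjoint operator, $f$ is a rational function without poles on the spectrum, and the arithmetic is exact. Suppose that $f$ has at most two distinct real poles, at distance $\sigma$ from each other and at least $d$ from the spectrum, $d\le\|A\|$. Then, once the step number reaches the degree of $f$, a nearly optimal approximant occurs in every window of $O(1+\|A\|\min\{\sigma/d^2,(\sigma d)^{-1/2}\})$ steps. For $\sigma\le\|A\|$, a lower bound shows that this order is sharp. In contrast, for every $f$ with three or more distinct real poles, we construct a pair $(A,b)$ for which all Lanczos approximants exist and their errors tend to infinity exponentially fast.

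**Key words.** Lanczos method, matrix function, symmetric indefinite matrix, shifted linear systems, Ritz values, upper and lower bounds

**AMS subject classifications.** 65F60, 65F10, 47B36

## 1. Introduction: the problem and its background

**1.1. The problem.** Let $A$ be a real symmetric matrix or a bounded self-adjoint operator, and let $b$ be a unit vector. After $m$ steps, the Lanczos process yields an orthonormal basis $Q_m=[q_0\cdots q_{m-1}]$ of $\mathcal K^m=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$ and the tridiagonal matrix $H_m=Q_m^*AQ_m$. The vector $u=f(A)b$ is approximated by

$$u_m=Q_mf(H_m)e_0,\qquad e_0=[1,0,\dots,0]^T. \tag{1.1}$$

Throughout, the arithmetic is exact and $f$ is a rational function with no poles on the spectrum of $A$.

Poles in gaps of the spectrum are allowed. A Ritz value (an eigenvalue of $H_m$) may then come close to a pole, so no useful bound can hold at every step. For $f(\lambda)=1/\lambda$, Knizhnerman [9] shows that this cannot spoil two steps in a row. Several poles, however, may spoil the steps in turn. We ask how long this can continue.

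**1.2. Notation.** Let $n\le\infty$ be the dimension of the closed span of all the vectors $A^kb$. On this space, $A$ is represented in the Lanczos basis by a Jacobi matrix $J$. We number its rows and columns from zero and write $a_k=J_{kk}$ and $\beta_k=J_{k-1,k}>0$. Then $q_k=p_k(A)b$, where

$$\beta_{k+1}p_{k+1}(\lambda)=(\lambda-a_k)p_k(\lambda)-\beta_kp_{k-1}(\lambda),\qquad p_0=1,\quad\beta_0=0. \tag{1.2}$$

The Ritz values at a step $m<n$ are the zeros of $p_m$. Consecutive polynomials have no common zero. By (1.2),

$$(H_m-z)\,[p_0(z),\dots,p_{m-1}(z)]^T=-\beta_mp_m(z)e_{m-1}. \tag{1.3}$$

Consequently, if $p_m(z)\ne0$, the Lanczos residual for the system with matrix $A-z$ and right-hand side $b$ is $q_m/p_m(z)$.

Let $z$ be real and at distance at least $d>0$ from the spectrum. Put $G(z)=(J-z)^{-1}$, $x_k=p_k(z)$, and $\tilde x_k=G_{0k}(z)$. We use the standard identities

$$G_{ij}(z)=x_i\tilde x_j\quad(i\le j),\qquad \beta_k(x_{k-1}\tilde x_k-x_k\tilde x_{k-1})=1\quad(k\ge1). \tag{1.4}$$

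The first holds because column $j$ of $G(z)$ satisfies (1.2) for $k<j$. The second is row zero of $(J-z)\tilde x=e_0$ when $k=1$, and its left-hand side is independent of $k$.

Let $\|x\|_M$ be the Euclidean norm of the entries of $x$ with indices in $M$. A block of $G(z)$ has norm at most $1/d$, so

$$\|x\|_M\,\|\tilde x\|_N\le 1/d\qquad\text{if }\max M\le\min N. \tag{1.5}$$

Finally, $E_m=\operatorname{dist}(u,\mathcal K^m)$ is the optimal error. If the spectrum lies in a compact set $S\subset\mathbb R$ free of poles, then $E_m$ decays geometrically, with constants depending only on $f$ and $S$. To see this, write $f=P/R$ in lowest terms and expand $1/|R|^2$ in powers of the polynomial $1-|R|^2/\max_S|R|^2$.

**1.3. Known results for matrix functions.** Amsel, Chen, Greenbaum, Musco, and Musco [2, Theorem 4] proved a bound $\|u-u_m\|\le CE_{m-r+1}$ for rational functions with $r$ real poles, all outside the convex hull of the spectrum. For Stieltjes functions of positive definite matrices, Chen and Persson [5] found the best constant in $\|u-u_m\|\le CE_m$.

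For poles inside the convex hull, the experiments in [2, Figure 6] show errors that oscillate but keep returning close to the optimal curve. Bounds explaining this are requested in [2, Section 5]. Chen and Meurant [4, Section 3.3] report that they know of no example in which the overall convergence fails to follow the optimal one. Their observation about this trend is part of the motivation of [9].

**1.4. Earlier results for a single pole.** Let $r_m$ and $r_m^{\mathrm{MR}}$ be the Lanczos and MINRES residuals for $Au=b$. The following is a non-asymptotic form of an estimate in [8].

THEOREM 1.1 (Knizhnerman [9, Theorem 2.1]). *If $A$ is invertible and $2\le m<n$, then*

$$\min(\|r_{m-1}\|,\|r_m\|)\le\sqrt2\,\beta_m\|A^{-1}\|\,\|r^{\mathrm{MR}}_{m-1}\|.$$

An every-other-step result in finite precision is given in [7]. Building on Ambroladze [1], Denisov and Simon [6, Theorem 1] proved that if $z$ is at distance $d$ from the spectrum, then one of $p_{m-1}$, $p_m$ has no zero closer to $z$ than $d^2/(d+\sqrt2\beta_m)$. These statements concern a small neighborhood of one point. They do not supply a step that is good for two separated points at once.

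Section 2 shows that such steps exist for any two points off the spectrum, even in different gaps, and bounds the waiting time. This gives a bound of the kind requested in [2] for functions with at most two distinct real poles. Section 3 shows that the waiting time has the right order when the separation is at most $\|A\|$. Section 4 shows that no such result holds for any rational function with three distinct real poles. In particular, the trend described in [4] can be absent.

## 2. An upper bound for two poles

We first consider Ritz values that coincide exactly with the two points. The use of (1.5) below is familiar from Hardy-type criteria for bounded invertibility; compare [10].

LEMMA 2.1. *Let $J$ be a bounded Jacobi matrix with all $\beta_k\le1$. Let $z>z'$ be at distance at least $d>0$ from its spectrum, and put $\sigma=z-z'$. Suppose that $p_k(z)=0$ and $p_k(z')=0$ hold alternately as $k$ runs through a set $I$ of $L\ge2$ consecutive row indices. Then*

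$$\lfloor L/2\rfloor\le\frac{\sigma}{d^2},\qquad L\le11+\frac{8}{\sqrt{\sigma d}}. \tag{2.1}$$

*Proof.* Let $x,\tilde x$ be as in (1.4), and let $y,\tilde y$ be the corresponding sequences for $z'$. At each $k\in I$, exactly one of $x_k,y_k$ is zero. Let $I_0$ be the set of indices preceding $I$. The Christoffel–Darboux formula gives, for $k\in I$,

$$\beta_k(x_ky_{k-1}-x_{k-1}y_k)=\sigma\sum_{t<k}x_ty_t=\sigma\sum_{t\in I_0}x_ty_t=:W.$$

If also $k-1\in I$, exactly one product on the left is nonzero. Hence $W\ne0$. Replace $y,\tilde y$ by $y/W,\,W\tilde y$. This preserves (1.4) and (1.5) and makes $W=1$. In particular,

$$1\le\sigma\|x\|_{I_0}\|y\|_{I_0}. \tag{2.2}$$

Comparing $W=1$ with the second identity in (1.4), we obtain, for $k\in I$,

$$\begin{aligned}
x_k=0&\ \Longrightarrow\ \beta_kx_{k-1}y_k=-1,\quad\tilde x_k=-y_k,\\
y_k=0&\ \Longrightarrow\ \beta_ky_{k-1}x_k=1,\quad\ \ \tilde y_k=x_k.
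\end{aligned} \tag{2.3}$$

Suppose that an interval $M\subset I$ has at least $2\ell$ elements. Choose $\ell$ disjoint pairs of neighbors in it. Since $\beta_k\le1$, (2.3) and the Cauchy–Schwarz inequality give

$$\|x\|_M\|y\|_M\ge\ell. \tag{2.4}$$

By (2.3), $\|\tilde x\|_I\ge\|y\|_I$ and $\|\tilde y\|_I\ge\|x\|_I$. Therefore (2.4), (2.2), and (1.5) yield

$$\lfloor L/2\rfloor\le\|\tilde x\|_I\|\tilde y\|_I\le\sigma\,\|x\|_{I_0}\|\tilde x\|_I\,\|y\|_{I_0}\|\tilde y\|_I\le\sigma/d^2.$$

For the second bound we need the remaining entries of $\tilde x$ and $\tilde y$. Let $k\pm1\in I$ and $x_k=0$. Then $y_{k\pm1}=0$, so $a_k=z'$. Also $\beta_{k+1}x_{k+1}=-\beta_kx_{k-1}=1/y_k$. Row $k$ of $(J-z)\tilde x=e_0$ now becomes

$$\frac{\tilde x_{k+1}}{x_{k+1}}-\frac{\tilde x_{k-1}}{x_{k-1}}=-\sigma y_k^2.$$

If instead $y_k=0$, the same calculation gives $\tilde y_{k+1}/y_{k+1}-\tilde y_{k-1}/y_{k-1}=\sigma x_k^2$. Thus, for suitable constants $g,h$, the sequences

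$$g_k=g+\sum_{t\in I,\ t\le k}y_t^2,\qquad h_k=h+\sum_{t\in I,\ t\le k}x_t^2$$

satisfy, on $I$,

$$\tilde x_k=-\sigma g_kx_k\ \text{ if }x_k\ne0,\qquad\tilde y_k=\sigma h_ky_k\ \text{ if }y_k\ne0. \tag{2.5}$$

We may assume $L\ge12$. Put $\ell=\lfloor(L-4)/8\rfloor$. Since $L\le8\ell+11$, it suffices to prove $\sigma\ell^2\le1/d$.

Choose four successive intervals $I_1,\dots,I_4\subset I$ with $2\ell+1$ elements each. Put $X_i=\|x\|^2_{I_i}$ and $Y_i=\|y\|^2_{I_i}$, so that $X_iY_i\ge\ell^2$ by (2.4). Let $k_*=\max I_2$.

*Case 1: $g_{k_*}\le0$ and $h_{k_*}\le0$.* Then $g_k\le-Y_2$ on $I_1$. By (1.4) and (2.5),

$$\frac{X_1}{d}\ge\sum_{i,j\in I_1}x_iG_{ij}(z)x_j=-\sigma\sum_{i,j\in I_1}x_i^2x_j^2\,g_{\max(i,j)}\ge\sigma X_1^2Y_2.$$

So $\sigma X_1Y_2\le1/d$. The same argument with $-G(z')$ gives $\sigma Y_1X_2\le1/d$. Multiplying these inequalities, we get $\sigma\ell^2\le1/d$.

*Case 2: $h_{k_*}>0$.* Then $h_k\ge X_3$ for $k\ge\max I_3$, and

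$$\sum_{t\in I_4}\frac{x_t^2}{h_t^2}\le\sum_{t\in I_4}\Big(\frac1{h_{t-1}}-\frac1{h_t}\Big)\le\frac1{X_3}.$$

The interval $I_4$ contains $\ell$ disjoint pairs $(k-1,k)$ with $x_k=0$. For each of them $h_k=h_{k-1}$, so (2.3) and (2.5) give $\sigma\le|x_{k-1}|\,|\tilde y_k|/h_{k-1}$. Summing, and using the Cauchy–Schwarz inequality and (1.5), we find

$$\sigma\ell\le\frac{\|\tilde y\|_{I_4}}{\sqrt{X_3}}\le\frac1{d\sqrt{X_3Y_3}}\le\frac1{d\ell}.$$

The remaining case $g_{k_*}>0$ is Case 2 with $x$ and $y$ exchanged. ∎

THEOREM 2.2. *Let the real points $z,z'$ be at distance at least $d$ from the spectrum of $A$, where $0<d\le\|A\|$. Put*

$$\sigma=|z-z'|,\qquad\varepsilon=\frac{d^3}{20\|A\|^2},\qquad\Lambda=\|A\|\min\Big\{\frac{\sigma}{d^2},\frac1{\sqrt{\sigma d}}\Big\}, \tag{2.6}$$

*with $\Lambda=0$ if $\sigma=0$. If each of $L$ consecutive Lanczos steps has a Ritz value at distance less than $\varepsilon$ from $\{z,z'\}$, then*

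$$L\le1+20\Lambda. \tag{2.7}$$

Note that $\Lambda\le\|A\|/d$, with equality when $\sigma=d$.

*Proof.* Scale so that $\|A\|=1$, and assume $L\ge2$. Call a step *bad for $z$* if it has a Ritz value $\theta$ with $|\theta-z|<\varepsilon$. A terminal step $m=n$ is never bad.

Let step $m$ be bad for $z$. Since $p_m(\theta)=0$, (1.4) gives $G_{mj}(\theta)=0$ for $j\ge m$ and $G_{m-1,m}(\theta)=1/\beta_m\ge1$. Moreover,

$$\|G(z)-G(\theta)\|\le\frac{\varepsilon}{d(d-\varepsilon)}\le\frac d{19}.$$

Therefore

$$|G_{mj}(z)|\le\frac d{19}\quad(j\ge m),\qquad G_{m-1,m}(z)\ge\frac{18}{19}. \tag{2.8}$$

The same holds for $z'$. By (2.8), two consecutive steps cannot be bad for the same point. Our $L$ steps are thus bad for $z$ and $z'$ alternately. Both points must then lie in the convex hull of the spectrum. This gives $\sigma+2d\le2$, and hence $\sigma d\le1/2$.

Suppose that steps $k-1$ and $k+1$ are bad for $z$. Entry $(k,k+1)$ of $(J-z)G(z)$ is zero:

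$$\beta_kG_{k-1,k+1}(z)+(a_k-z)G_{k,k+1}(z)+\beta_{k+1}G_{k+1,k+1}(z)=0.$$

With (2.8), this implies $|a_k-z|\le d/9$. Again the same holds for $z'$.

We now perturb $J$ so that Lemma 2.1 applies. Let $\hat z$ and $\hat z'$ be Ritz values within $\varepsilon$ of $z$ and $z'$, taken from the first two of the $L$ steps. They are distinct, being zeros of consecutive polynomials. For each step $k$ of the run other than the first and the last, replace $a_k$ by $\hat z$ if steps $k\pm1$ are bad for $z$, and by $\hat z'$ otherwise. Call the result $\hat J$.

The polynomials of the first two steps of the run are unchanged. By (1.2) and induction, the polynomials of $\hat J$ vanish alternately at $\hat z$ and $\hat z'$ throughout the run. Since $\|\hat J-J\|\le d/9+\varepsilon$, both points are at distance at least $d-d/9-2\varepsilon>3d/4$ from the spectrum of $\hat J$.

Put $\hat\sigma=|\hat z-\hat z'|$. The first bound in (2.1) gives $\hat\sigma\ge9d^2/16$, whence $|\sigma-\hat\sigma|\le2\varepsilon\le\hat\sigma/5$. Thus $5\sigma/6\le\hat\sigma\le5\sigma/4$, and (2.1) yields

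$$L\le1+\frac{40}{9}\cdot\frac\sigma{d^2},\qquad L\le11+\frac{8\sqrt{8/5}}{\sqrt{\sigma d}}\le1+\frac{20}{\sqrt{\sigma d}}.$$

The last inequality uses $\sigma d\le1/2$. ∎

The resulting error bound has the form used in [2].

COROLLARY 2.3. *Let $f=P/R$ in lowest terms, where $R(\lambda)=\prod_{i=1}^r(\lambda-\zeta_i)$ and $r\ge1$. In the setting of Theorem 2.2, suppose that every real $\zeta_i$ belongs to $\{z,z'\}$. Put $\varepsilon_i=\varepsilon$ for real $\zeta_i$ and $\varepsilon_i=|\operatorname{Im}\zeta_i|$ otherwise. Then any $\lfloor20\Lambda\rfloor+2$ consecutive steps, each numbered at least $\max(\deg P,r)$, include a step $m$ at which $u_m$ exists and*

$$\|u-u_m\|\le\Big(1+\prod_{i=1}^r\frac{\|A-\zeta_i\|}{\varepsilon_i}\Big)E_{m-r+1}. \tag{2.9}$$

*Proof.* By Theorem 2.2, one of these steps has $\|(H_m-\zeta_i)^{-1}\|\le1/\varepsilon_i$ for all $i$. Let $v=\pi(A)b$ with $\deg\pi\le m-r$, so that $v=Q_m\pi(H_m)e_0$. The identity $Q_m^*\psi(A)b=\psi(H_m)e_0$ holds for polynomials $\psi$ of degree at most $m$. Applying it to $\psi=P-R\pi$ gives

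$$u_m-v=Q_mR(H_m)^{-1}Q_m^*R(A)(u-v).$$

Use the triangle inequality and minimize over $v$. ∎

## 3. A lower bound for two poles

The next lemma supplies matrices for which two points take turns as Ritz values until the process terminates.

LEMMA 3.1. *Let $0<s<1$, let $\gamma=\frac12\sqrt{1-s^2}$, and let $L\ge2$ be even. Let $b=e_0$, and let $A$ be the Jacobi matrix of size $L+1$ with*

$$a_0=s,\qquad a_1=\frac{1-3s}2,\qquad a_k=(-1)^ks\quad(2\le k<L),\qquad a_L=\frac{1+s}2,$$

$$\beta_1=\sqrt{s(1-s)},\qquad\beta_2=\dots=\beta_L=\gamma.$$

*Then $(-1)^{m-1}s$ is a Ritz value at step $m$ for $1\le m\le L$. Moreover, $\|A\|=1$, and every eigenvalue $\lambda$ of $A$ satisfies*

$$\lambda^2-s^2\ge\gamma^2\min\{1/L^2,\ s/L\}. \tag{3.1}$$

*Proof.* Define

$$\pi_0=\frac{2(\lambda+s)}{1+s},\qquad\pi_1=\lambda-s,\qquad\pi_{k+1}=(\lambda-(-1)^ks)\pi_k-\gamma^2\pi_{k-1}\quad(k\ge1).$$

Then $\pi_2=(\lambda+s)\big(\lambda-\frac{1+s}2\big)=\det(\lambda-H_2)$. Hence $\pi_m=\det(\lambda-H_m)$ for $1\le m\le L$. By induction, $\pi_m$ vanishes at $(-1)^{m-1}s$.

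The characteristic polynomial of $A$ is $D_L=\pi_{L+1}-\frac{1-s}2\pi_L$. Write $\lambda^2=s^2+4\gamma^2w^2$. We claim that, for even $L\ge0$,

$$D_L=\frac{2\gamma^L}{1+s}(\lambda-1)F_L(w),\qquad F_L(w)=wU_{L-1}(w)+sT_L(w), \tag{3.2}$$

where $T_k,U_k$ are the Chebyshev polynomials and $U_{-1}=0$. Direct calculation gives

$$D_0=\frac{2s(\lambda-1)}{1+s},\qquad D_2=(\lambda-1)\Big(\lambda^2-\frac{s(1+s)}2\Big),$$

in agreement with (3.2). The recurrence for $\pi_k$ has period two. Its transfer matrix over one period has trace $\gamma^2(4w^2-2)$ and determinant $\gamma^4$. Therefore

$$D_{L+2}=\gamma^2(4w^2-2)D_L-\gamma^4D_{L-2}.$$

The sequence $\gamma^LF_L$ satisfies the same recurrence, which proves (3.2).

Thus $1$ is an eigenvalue, and it satisfies (3.1). For any other eigenvalue, $w^2$ is real and the even polynomial $F_L$ vanishes at $w$. We have $F_L(w)>0$ for $w\ge1$, and

$$F_L(\sin\theta)=(-1)^{L/2}(s\cos L\theta-\tan\theta\sin L\theta).$$

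This expression is nonzero for imaginary $\theta$ and for $\theta=0$. So we may take $w=\sin\theta$ with $0<\theta<\pi/2$. In particular, $\lambda^2<1$, and $\|A\|=1$.

Either $L\theta>\pi/4$, or $s=\tan\theta\tan L\theta\le(4/\pi)^2L\theta^2$. In both cases

$$w\ge2\theta/\pi\ge\tfrac12\min\{1/L,\sqrt{s/L}\},$$

which is (3.1). ∎

THEOREM 3.2. *Let $0<\sigma,d\le1$ and $\Lambda=\min\{\sigma/d^2,(\sigma d)^{-1/2}\}$. For every even $L$ with $2\le L\le\Lambda/22$, there is a pair $(A,b)$ such that $\|A\|=1$, the points $\pm\sigma/2$ are at distance at least $d$ from the spectrum, and one of them is a Ritz value at each of the steps $1,\dots,L$. If $f$ has poles at both points, then none of $u_1,\dots,u_L$ exists.*

*Proof.* Apply Lemma 3.1 with $s=\sigma/2$, so that $\gamma^2\ge3/16$. The definition of $\Lambda$ and the inequality $\Lambda\le1/d$ show that both $1/\Lambda^2$ and $\sigma/\Lambda$ are at least $\max(\sigma d,d^2)$. By (3.1),

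$$\lambda^2-s^2\ge\frac3{16}\min\Big\{\frac{22^2}{\Lambda^2},\frac{11\sigma}\Lambda\Big\}\ge2\max(\sigma d,d^2)\ge\sigma d+d^2.$$

Hence $|\lambda|\ge s+d$ for every eigenvalue. ∎

For $\sigma\le\|A\|$, the worst-case length of a run in Theorem 2.2 therefore lies between $\Lambda/22-2$ and $20\Lambda+1$. Its order is not monotone in the separation of the poles. It is bounded for $\sigma\le d^2/\|A\|$, rises to $\|A\|/d$ at $\sigma=d$, and falls to $(\|A\|/d)^{1/2}$ at $\sigma=\|A\|$.

## 4. A lower bound for three poles

Three points can spoil the steps in turn forever. Accumulation of zeros in the gaps of a periodic Jacobi matrix is classical. The idea of letting three points attract spurious zeros, one for each residue class modulo three, appears in Buslaev's counterexample to the Baker–Gammel–Wills conjecture [3], which uses a continued fraction with complex coefficients. Here we need a real symmetric matrix and three prescribed real points off its spectrum.

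The subscripts of $z_j$, $c_j$, and $\mu_j$ below are read modulo three.

LEMMA 4.1. *Let $\beta>0$, and let the real numbers $z_j,c_j$ satisfy*

$$(z_j-c_{j+1})(z_j-c_{j+2})=\beta^2,\qquad|z_j-c_{j+1}|>\beta\qquad(j=0,1,2). \tag{4.1}$$

*Put $\mu_j=-\beta/(z_j-c_{j+1})$. Let $J$ be the infinite Jacobi matrix with $\beta_k=\beta$ and $a_k=c_k$ for $k\ge1$, and with arbitrary real $a_0$. Then*

$$p_{m+3}(z_m)=\mu_m\,p_m(z_m)\qquad(m\ge0). \tag{4.2}$$

*Each $z_j$ lies outside the essential spectrum of $J$ and is an eigenvalue for at most one value of $a_0$.*

*Proof.* Let $(v_k)_{k\ge0}$ satisfy the recurrence in (1.2) for $k\ge1$. Applying it twice gives

$$\beta^2v_{m+3}=\big[(\lambda-c_{m+1})(\lambda-c_{m+2})-\beta^2\big]v_{m+1}-\beta(\lambda-c_{m+2})v_m.$$

At $\lambda=z_m$ this reads $v_{m+3}=\mu_mv_m$, which proves (4.2).

It also shows that, at $\lambda=z_j$, the transfer matrix $(v_j,v_{j+1})\mapsto(v_{j+3},v_{j+4})$ is triangular. Its determinant is one, so its eigenvalues are $\mu_j$ and $1/\mu_j$, where $0<|\mu_j|<1$. Its trace therefore exceeds two in modulus.

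The essential spectrum of a periodic Jacobi matrix is the set where this trace belongs to $[-2,2]$; see [11, Chapter 7]. Changing $a_0$ does not affect it. Finally, $z_j$ is an eigenvalue exactly when $(p_k(z_j))$ is square summable. The square summable solutions form a one-dimensional space, and the initial data $(1,(z_j-a_0)/\beta)$ give such a solution for at most one $a_0$. ∎

THEOREM 4.2. *Let $f$ be a rational function with at least three distinct real poles, and let $\rho>1$. There are a compact set $S\subset\mathbb R$ containing no pole of $f$ and a constant $C>0$ with the following property. For every $n\in\{2,3,\dots,\infty\}$, there is a Jacobi matrix $A_n$ of size $n$ with spectrum in $S$ such that, for $b=e_0$, all Lanczos approximants exist and*

$$\|f(A_n)b-u_m\|\ge C^{-1}\rho^m-C\qquad(1\le m<n). \tag{4.3}$$

Since $S$ is independent of $n$, the optimal errors $E_m$ of these problems decay geometrically, uniformly in $n$.

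*Proof.* Choose three distinct real poles and put $Z=\{z_0,z_1,z_2\}$.

*The operator.* For $\beta=0$, the equations in (4.1) have the solution $c_{j+2}=z_j$. At this solution, the derivative of the $j$th equation with respect to $c_{j+2}$ is $z_{j-1}-z_j\ne0$, and its derivatives with respect to the other two unknowns vanish. The implicit function theorem gives a solution $c_{j+2}=z_j+O(\beta^2)$ for small $\beta$, with $\mu_j=O(\beta)$.

Fix $\beta>0$ so small that $|\mu_j|\le\rho^{-3}$ for all $j$ and every other pole of $f$ is farther than $7\beta$ from $Z$. Then (4.1) holds, and $|c_{j+2}-z_j|<\beta$.

For a real pole $z$ and $m\ge1$, the value $p_m(z)$ is a nonzero linear functional of $(p_0(z),p_1(z))=(1,(z-a_0)/\beta)$. It therefore vanishes for at most one $a_0$. Choose $a_0$ within $\beta$ of $z_0$, avoiding these countably many values and those in Lemma 4.1.

Let $A_\infty=J$. No pole is a Ritz value, so all approximants exist. The distance $d$ from $Z$ to the spectrum is positive. The diagonal entries are within $\beta$ of $Z$ and the off-diagonal part has norm $2\beta$, so the spectrum lies within $3\beta$ of $Z$.

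*Growth of the approximants.* By (4.2), $|p_m(z_m)|\le C_1\rho^{-m}$ for all $m$. Since each $z_j$ is a pole, there is a constant $C_2$ such that

$$|\lambda-z_j|^{-1}\le C_2(|f(\lambda)|+1)$$

for all real $\lambda$ that are not poles. By (1.3) and the spectral theorem for $H_m$,

$$\frac{\rho^m}{\beta C_1}\le\frac1{\beta|p_m(z_m)|}=\big|e_{m-1}^T(H_m-z_m)^{-1}e_0\big|\le C_2\big(\|f(H_m)e_0\|+1\big). \tag{4.4}$$

As $\|u_m\|=\|f(H_m)e_0\|$, this proves (4.3) for $n=\infty$.

*Finite matrices.* We cannot take $A_n=H_n$, because its eigenvalues approach $Z$. Instead, let

$$A_n=H_n+t\beta\,e_{n-1}e_{n-1}^T,$$

where $t\in\{0,1,2,3\}$ is to be chosen. For $z\in Z$, use the notation of (1.4) and put $\xi=[x_0,\dots,x_{n-1}]^T$ and $\nu=(x_{n-1}^2+x_n^2)^{1/2}$. Applying $J-z$ to $\xi$ extended by zeros gives $\beta\nu\ge d\|\xi\|$. This is the inequality underlying Theorem 1.1; see also [6, Lemma 2.2].

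At most one of the four values of $t$ satisfies $|x_n-tx_{n-1}|<\nu/10$. Two such values would give $|x_{n-1}|<\nu/5$ and $|x_n|<7\nu/10$, contradicting the definition of $\nu$. Since $Z$ has three elements, we can choose $t$ so that

$$|x_n-tx_{n-1}|\ge\frac{d\|\xi\|}{10\beta}\qquad\text{for every }z\in Z.$$

Let $\hat G$ be the leading $n\times n$ block of $G(z)$. From (1.3) and (1.4),

$$(A_n-z)\hat G=I_n-\beta(\tilde x_n-t\tilde x_{n-1})e_{n-1}\xi^T,\qquad(A_n-z)\xi=-\beta(x_n-tx_{n-1})e_{n-1},$$

where $I_n$ is the identity matrix. Hence

$$(A_n-z)^{-1}=\hat G-\frac{\tilde x_n-t\tilde x_{n-1}}{x_n-tx_{n-1}}\,\xi\xi^T.$$

By (1.5), $\|\xi\|\,|\tilde x_n-t\tilde x_{n-1}|\le4/d$. Therefore

$$\|(A_n-z)^{-1}\|\le\frac1d+\frac{40\beta}{d^2}=:\frac1{d_0}.$$

All the spectra, including that of $A_\infty$, thus lie in

$$S=\{\lambda\in\mathbb R:\ d_0\le\operatorname{dist}(\lambda,Z)\le6\beta\}.$$

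This set contains no pole, so the norms $\|f(A_n)\|$ are uniformly bounded. For $m<n$, the pair $(A_n,e_0)$ produces the same $H_m$ as $(J,e_0)$. Now (4.4) gives (4.3). ∎

COROLLARY 4.3. *For a rational function $f$, the following are equivalent.*

1. *The function $f$ has at most two distinct real poles.*
2. *For every bounded self-adjoint $A$ whose spectrum avoids the poles, and every $b$ for which the Lanczos process does not terminate, some subsequence of the approximants (1.1) converges to $f(A)b$.*

*Proof.* For polynomials the method is eventually exact. Otherwise, apply Corollary 2.3 together with $E_m\to0$, and Theorem 4.2 with $n=\infty$. ∎

The small parameter $\beta$ was needed only to prescribe the poles and the rate.

EXAMPLE 4.4. Let $A$ be the infinite Jacobi matrix with unit off-diagonal entries and diagonal

$$-2,\ 0,\ 1,\ -1,\ 0,\ 1,\ -1,\ 0,\ 1,\ \dots$$

Let $b=e_0$, $\varphi=(1+\sqrt5)/2$, and

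$$f(\lambda)=\sum_{j=0}^2\frac1{\lambda-z_j},\qquad(z_0,z_1,z_2)=(\varphi,\,-\sqrt2,\,\varphi-1).$$

Condition (4.1) holds with $(c_0,c_1,c_2)=(-1,0,1)$, $\mu_0=\mu_2=-1/\varphi$, and $\mu_1=\sqrt2-1$. The first polynomial values are as follows.

| | $p_0$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ |
|---|---|---|---|---|---|---|
| $z_0$ | $1$ | $\varphi+2$ | $3\varphi$ | $1-\varphi$ | $-4\varphi$ | $-3\varphi-5$ |
| $z_1$ | $1$ | $2-\sqrt2$ | $1-2\sqrt2$ | $1+2\sqrt2$ | $3\sqrt2-4$ | $2\sqrt2-7$ |
| $z_2$ | $1$ | $\varphi+1$ | $\varphi-1$ | $2-3\varphi$ | $-2\varphi-2$ | $\varphi-2$ |

At $z_j$ we have $p_{m+6}=(\mu_j+1/\mu_j)p_{m+3}-p_m$. For $i\in\{0,1,2\}$ with $i\ne j$, the table shows $|p_{i+3}(z_j)|>|p_i(z_j)|>0$. So $|p_{3k+i}(z_j)|$ increases with $k$ and has order $|\mu_j|^{-k}$. For $i=j$, (4.2) applies. Thus no pole lies in the spectrum or is a Ritz value.

By the residual formula following (1.3),

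$$u-u_m=\sum_{j=0}^2\frac{(A-z_j)^{-1}q_m}{p_m(z_j)}.$$

The term with $j\equiv m\pmod 3$ grows, and the other two tend to zero. Hence $\|u-u_m\|$ is at least a positive multiple of $\varphi^{m/3}$ for all large $m$. Choosing step $m$ or $m-1$ separately for each pole shows that $E_m=O(\varphi^{-m/3})$.

## 5. Closing remarks

REMARK 5.1. The results apply to solving several shifted systems with one Lanczos run. By (1.3) and [9, (2.2) and (2.8)], the ratio of the Lanczos and MINRES residual norms for the shift $z$ at a step $m<n$ is

$$\big(1+\beta_m^2\|(H_m-z)^{-1}e_{m-1}\|^2\big)^{1/2}.$$

For two real shifts, Theorem 2.2 bounds both ratios by $1+20(\|A\|/d)^3$ at a common step in every window of length $\lfloor20\Lambda\rfloor+2$. In Example 4.4, each of the three systems obeys Theorem 1.1, yet the largest of the three residual norms tends to infinity. A stopping rule that waits for all residuals to be small at the same step may therefore never be met. Accepting each shift at its own step avoids this.

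REMARK 5.2. Only the order of the window length is shown to be sharp. We do not claim optimality of the radius $\varepsilon$ in (2.6) or of the factor in (2.9). The matrices of Section 4 are tuned to the poles. They rule out a general convergence theorem, but they do not show that divergence is typical.
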